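# Tracking Mixtures in Preference-centric Bandits: Lower Bounds and an Optimal Anytime Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In preference-centric bandits the optimal policy can be a mixture of arms, which has to be realized by whole numbers of pulls. The guarantees of Tatlı et al. pay a polynomial in the number of arms $K$ for this, both in discretizing the mixture and in tracking it. We determine the true price. Let $\Lambda=\log\min\{K,T\}$. We construct arms and a target mixture such that every allocation of $T$ pulls is at Wasserstein distance $\Omega(\sqrt{\Lambda}/T)$ from the target. We then give a randomized anytime rule that attains $O(\sqrt{\Lambda}/T)$ in expectation, for all arms with bounded second moments and all targets. Consequently, the worst-case regret with known distributions is $\Theta(\sqrt{\Lambda}/T)$ over Lipschitz preference metrics and $\Theta(\Lambda/T^2)$ for Gini deviation, whether or not the horizon is known. Rules that ignore the rewards cannot beat $\sqrt K/T$ in tracking error. After a burn-in, our rule attains $\sqrt{\log K}/T$ from observed rewards alone.

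## 1 Introduction

A bandit policy can pull each arm only a whole number of times. When a single arm is optimal, this restriction is free. It has a cost in the framework of Tatlı, Mukherjee, Prashanth, Shanmugam and Tajer [1, 2]. There a policy is scored by a *preference metric* (PM) of the mixture of the arms it has pulled, and the best mixture may involve many arms.

That framework calls for two routines, one that estimates the mixture and one that tracks it. This paper concerns the second. For a PM with Hölder exponent $q$ and constant $\mathcal L$, the anytime algorithm CIRT of [1, Section 5] has the guarantee

$$\mathcal L\,W^qK^{q+1}\big(\epsilon^q+T^{-q}\big), \tag{1}$$

where $\epsilon$ is the grid accuracy and $W\le\sqrt{2\pi}$. The horizon-dependent algorithms of [1] pay $\mathcal L(KW\varepsilon)^q$ for a grid of width $\varepsilon$. All these terms are rounding errors, and we ask how far they can be reduced.

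**Tracking Error.** Let the arms have CDFs $F_1,\dots,F_K$, and let $\tau_T(i)$ be the number of pulls of arm $i$ in $T$ rounds. For a target $\alpha$ in the simplex $\Delta^{K-1}$, define

$$D_T\triangleq\sum_{i\in[K]}\big(\tau_T(i)-T\alpha(i)\big)F_i .$$

The 1-Wasserstein distance between the realized and target mixtures is $\|D_T\|_1/T$.

**Reward-blind Tracking.** Given its target, the under-sampling rule used in [1] looks only at pull counts. Every rule of this kind has a polynomial dependence on $K$.

**Lemma 1 (Reward-blind Rules).** *Let $K$ be even, $\alpha$ uniform, and $T$ an odd multiple of $K/2$. For every rule that uses neither the rewards nor the CDFs, there are arms supported on $\{0,1\}$ with $\mathbb E\|D_T\|_1\ge\sqrt{K/48}$. If the rule is deterministic, there are such arms with $\|D_T\|_1\ge K/4$.*

*Proof.* See Appendix A.

**Technical Challenge of Anytime Tracking.** To do better, a rule must make the rounding errors of different arms cancel. For one horizon, this is a discrepancy problem. An anytime rule must solve it for all horizons with counts that never decrease. The usual remedy is to halve a long schedule recursively. This incurs a new rounding error at each of logarithmically many scales, and so it misses the optimal order.

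### 1.1 Literature Review

**Mixtures and Tracking in Bandits.** Objectives that depend on pull proportions or on the reward distribution are studied in [3, 4, 5], where the focus is the cost of learning. The under-sampling rule comes from [6]. Sequences that keep every count within one of its target are classical [7]. They are reward-blind, so Lemma 1 applies to them.

**Irregularities of Distribution.** For point masses and a uniform target on $[0,1]$, the optimal anytime order is $\sqrt{\log T}/T$. This goes back to Roth, Davenport and Halász; see Graham [8] for the Wasserstein formulation. Our setting differs in two ways. *Arms:* arbitrary distributions have no linear order on which to base a digit expansion. *Horizon:* for point masses, a known horizon removes the logarithm, whereas for general arms we show that it does not.

**Combinatorial Discrepancy.** Rounding monotone vectors is closely related to the discrepancy of permutations [9, 10]. The closest result to our lower bound is due to Franks [11], who found six permutations with root-mean-squared discrepancy $\Omega(\sqrt{\log n})$. He also records the matching upper bound for a single coloring, which follows from [12]. We need a lower bound in the weaker $L^1$ norm, at a target that is optimal for the PM. Our construction embeds the Haar system in CDFs. Haar matrices appear as discrepancy examples in [13, 14].

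**Herding and Vector Balancing.** Anytime tracking is a form of the Steinitz, or herding, problem [15]. The recent Euclidean Steinitz theorem [16] bounds $D_T$ by $O(\sqrt K)$. Sub-Gaussian balancing [17, 18] does better by enclosing the vectors in an ellipsoid. For CDFs, this costs the factorization norm of the prefix-sum matrix, which is of order $\log K$ [19]. We are not aware of an earlier anytime bound of order $o(\log K)$ for general arms. Our analysis uses offset Rademacher complexities and their chaining [20, 21]. Our refinement step is a randomized form of corner cutting [22].

### 1.2 Contributions

*Lower bounds.* We prove lower bounds on tracking error and regret that hold for every policy, including one that knows the CDFs and the horizon.

*An anytime rule.* We match these bounds up to constants without knowledge of the horizon. This is the main technical result.

Table 1 gives the resulting worst-case orders. The regret terms refer to tracking or discretizing an optimal mixture.

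| Quantity | Bound in [1] | Optimal order |
|---|---|---|
| Wasserstein tracking error | $K^2/T$ | $\sqrt\Lambda/T$ |
| Tracking regret, Lipschitz PMs | $K^2/T$ | $\sqrt\Lambda/T$ |
| Tracking regret, Gini deviation | $K^2/T$ | $\Lambda/T^2$ |
| Discretization regret, Lipschitz PMs | $K\varepsilon$ | $\varepsilon\sqrt{\log\min\{K,1/\varepsilon\}}$ |
| Discretization regret, Gini deviation | $K\varepsilon$ | $\varepsilon^2\log\min\{K,1/\varepsilon\}$ |

*Table 1: Worst-case cost of realizing a mixture.*

Section 2 fixes the setting and Section 3 gives the lower bounds. Section 4 presents the anytime rule, and Section 5 extends it to unknown distributions.

## 2 Framework

**Bandit Model.** Throughout, $K,T\ge2$ and $\Lambda\triangleq\log\min\{K,T\}$. The symbols $c$ and $C$ denote positive absolute constants. We write $F_a\triangleq\sum_i a(i)F_i$ and $S_a\triangleq1-F_a$.

**Preference Metric and Regret.** For a distortion $h:[0,1]\to[0,1]$ with $h(0)=0$, the value of the mixture $a$ is

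$$V(a)\triangleq\int_{-\infty}^0\big(h(S_a(x))-h(1)\big)\,dx+\int_0^\infty h(S_a(x))\,dx .$$

Let $\alpha^\star$ maximize $V$. As in [1], the regret is $\mathfrak R(T)\triangleq V(\alpha^\star)-\mathbb E\,V(\tau_T/T)$. For integer $1/\varepsilon\ge2$, the discretization regret $\delta_{01}(\varepsilon)$ is the gap between $V(\alpha^\star)$ and the maximum of $V$ on $\Delta^{K-1}\cap\varepsilon\mathbb Z^K$. The PM is $(\mathcal L,q)$-Hölder if $|V(a)-V(b)|\le\mathcal L\|F_a-F_b\|_1^q$ for all $a,b$, where $q\in(0,1]$. It is Lipschitz if $q=1$.

**Technical Assumptions.** Every arm satisfies $\mathbb EX^2\le4$. This covers the 1-sub-Gaussian arms of [1], for which $\mathbb P(|X|>x)\le2e^{-x^2/2}$. Our upper bounds use the norm

$$\|D\|_\omega^2\triangleq\int_{\mathbb R}D(x)^2(1+x^2)\,dx .$$

It satisfies $\|D\|_2\le\|D\|_\omega$ and, by Cauchy–Schwarz, $\|D\|_1\le\sqrt\pi\,\|D\|_\omega$.

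## 3 Lower Bounds for Horizon-dependent Policies

The bounds in this section hold for every integer allocation of $T$ pulls, and hence for every policy.

**Theorem 1 (Tracking Error).** *For all $K$ and $T$, there are $K$ arms on $[0,1]$ with at most three atoms each, and a target $\alpha$, such that every allocation of $T$ pulls satisfies $\|D_T\|_1\ge c\sqrt\Lambda$.*

*Proof.* See Appendix A.

**Proof sketch.** We assign an arm to each dyadic interval. Up to a constant, the difference between the two halves of its CDF is a multiple of the Haar function of that interval. The target asks for a half-integer number of pulls of each such arm. The error is then a martingale with about $\Lambda$ steps, none of which can be small.

**Theorem 2 (Regret).**

1. *Suppose that $h$ is twice continuously differentiable with $h''<0$ on some subinterval of $(0,1)$. There is $c_h>0$ such that, for all $K$ and $T$, some $K$-armed instance on $[0,1]$ forces $\mathfrak R(T)\ge c_h\Lambda/T^2$.*
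2. *For all $K$ and $T$, there are an increasing distortion with $h(1)=1$ and slopes in $[\frac14,\frac74]$, and a $K$-armed instance on $[0,1]$, that force $\mathfrak R(T)\ge c\sqrt\Lambda/T$.*

*Proof.* See Appendix B.

For each fixed $K$, a single instance (and, in part 2, a single distortion) gives these bounds for infinitely many $T$.

## 4 An Optimal Anytime Tracking Rule

### 4.1 Algorithm Description

**Representing the Arms.** Let $H$ be the Hilbert direct sum $\bigoplus_{l\ge0}\mathbb R^{2^l}$, and let $v^{[l]}$ denote the level-$l$ component of $v\in H$. Call $v$ *admissible* if $\|v^{[l]}\|_1\le2^{-l/2}$ for every $l$. Admissible vectors satisfy $\|v\|^2\le2$.

**Lemma 2 (Embedding).** *There is a map $F\mapsto v_F\in H$, defined on CDFs with finite second moment, such that $\|\sum_ic_iF_i\|_\omega=10\sqrt\pi\,\|\sum_ic_iv_{F_i}\|$ whenever $\sum_ic_i=0$. If the second moment of $F$ is at most $4$, then $v_F$ is admissible.*

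*Proof.* See Appendix C.

It therefore suffices to track admissible vectors $v_1,\dots,v_K$. Move every level up by one, divide by $\sqrt2$, and put $1$ in level $0$. The new vectors are admissible, so we may assume that $v_i^{[0]}=1$ for all $i$. This coordinate counts pulls. Let $\bar v\triangleq\sum_i\alpha(i)v_i$.

**Overlapping Refinement.** A *token* $e$ is one planned pull, and $v_e$ is the vector of its arm. Tokens are placed in time cells, which become five times shorter at each stage. The vector $Y_s(k)$ records the tracking error at the right boundary of cell $k$ at stage $s$. Put $r\triangleq1/20$ and $\theta_j\triangleq(2j+1)/10$ for $j=0,\dots,4$.

**Algorithm 1: Overlapping Refinement and Tracking (ORT)**

*Input:* vectors $v_1,\dots,v_K$, and a target $\alpha$ such that $n\alpha\in\mathbb Z^K$, where $n=5^m$.

1. For each $k\in\mathbb Z$ and $i\in[K]$, put $n\alpha(i)$ tokens of arm $i$ in cell $B_{0,k}$. Set $Y_0(k)=0$.
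2. For $s=0,\dots,m-1$ and each $k$:

   (a) *Project.* Write
   $$Y_s(k-1)=R^-_{s,k}+\sum_{e\in B_{s,k}}z_e^-v_e,\qquad Y_s(k)=R^+_{s,k}+\sum_{e\in B_{s,k}}z_e^+v_e, \tag{2}$$
   with $|z_e^\pm|\le r$ and $\|R^\pm_{s,k}\|$ minimal. Break ties by the least Euclidean norm of $z^\pm$.

   (b) *Move.* Independently for each $e\in B_{s,k}$, draw $J_e\in\{0,\dots,5\}$ with
   $$\mathbb P(J_e\le j)=\theta_j-(1-\theta_j)z_e^--\theta_jz_e^+,\qquad j=0,\dots,4.$$
   Put $e$ in $B_{s+1,\,5k+J_e}$.

   (c) *Update.* For $j=0,\dots,4$, set
   $$Y_{s+1}(5k+j)=(1-\theta_j)R^-_{s,k}+\theta_jR^+_{s,k}+\sum_{e\in B_{s,k}}\big(\mathbf 1\{J_e\le j\}-\mathbb P(J_e\le j)\big)v_e. \tag{3}$$
3. Draw $k_0$ uniformly from $[n]$. Pull the tokens of $B_{m,k_0+1},B_{m,k_0+2},\dots$, one per round.

The probabilities in step 2 are conditional on stage $s$. They are valid, and each value of $J_e$ has probability at least $1/20$. Indeed, the values $0$ and $5$ have probability at least $\frac1{10}-r$, and the others have probability $\frac15(1+z_e^--z_e^+)$. Each cell depends on finitely many earlier cells, so the schedule can be generated as it is needed.

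Adjacent parent cells share a child. Because of this overlap, the tokens of some parent can fall on either side of each new boundary. Step (b) uses this freedom to cancel the error inherited from the previous stage.

### 4.2 Algorithm Properties

For a finite set $B$ of tokens and independent uniform signs $\sigma_e$, define

$$\kappa(B)\triangleq\mathbb E\sup_{w\in H}\Big[\sum_{e\in B}\sigma_e\langle w,v_e\rangle-\tfrac1{2400}\Big(\sum_{e\in B}|\langle w,v_e\rangle|+\|w\|^2\Big)\Big].$$

The next lemma shows that $\kappa(B)$ bounds the part of the rounding noise that the following stage cannot cancel.

**Lemma 3 (One Step).** *Let $(\xi_e,\iota_e)_{e\in B}$ be independent pairs with $|\xi_e|\le1$, $\mathbb E\xi_e=0$, $\iota_e\in\{0,1\}$ and $\mathbb E\iota_e\ge1/20$. Let $Z=\{\sum_e\iota_ez_ev_e:|z_e|\le r\}$. For every $R\in H$,*

$$\mathbb E\,\mathrm{dist}^2\Big(R+\sum_{e\in B}\xi_ev_e,\;Z\Big)\le\|R\|^2+6\kappa(B).$$

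*Proof.* See Appendix D.

Bounding $\kappa$ separately at each stage would lose a factor equal to the number of stages. The following potential pays for all the stages together.

**Lemma 4 (Potential).** *There is a function $\Psi$ on finite sets of tokens that depends only on their arms, is nondecreasing under inclusion, and satisfies $0\le\Psi\le C\log K$. For all disjoint $B',B''\subseteq B$,*

$$\kappa(B)\le\big[\Psi(B)-\Psi(B')\big]+\big[\Psi(B)-\Psi(B'')\big].$$

*Proof.* See Appendix E.

**Proof sketch.** Along a chain of nested sets, we add the maximizers $w$ from all links into one random vector. The sum of the costs is then at most a single sequential offset process, which chaining bounds by $O(\log K)$.

**Lemma 5 (Vector Tracking).** *For any admissible $v_1,\dots,v_K$ and any $\alpha\in\Delta^{K-1}$, there is a random sequence $(A_t)$ in the support of $\alpha$ such that*

$$\mathbb E\Big\|\sum_{t=1}^{t_0}(v_{A_t}-\bar v)\Big\|^2\le C\log K\qquad\text{for every }t_0\ge1 .$$

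*Proof.* See Appendix F.

### 4.3 Regret Analysis

**Theorem 3 (Anytime Tracking).** *For any arms and any target $\alpha$, there is a random sequence of arms in the support of $\alpha$ such that $\mathbb E\|D_T\|_\omega^2\le C\Lambda$ for every $T$.*

*Proof.* See Appendix G.1.

**Theorem 4 (Regret with Known Distributions).** *The sequence of Theorem 3 with target $\alpha^\star$ satisfies the following for every $T$.*

1. *If the PM is $(\mathcal L,q)$-Hölder, then $\mathfrak R(T)\le\mathcal L\,(C\sqrt\Lambda/T)^q$.*
2. *If $h'$ is $M_h$-Lipschitz on $[0,1]$, then $\mathfrak R(T)\le CM_h\Lambda/T^2$.*

*Proof.* See Appendix G.2.

**Regret Bounds for Important Cases.** By Theorem 2, part 1 is optimal for $q=1$. Part 2 is optimal for Gini deviation, dual power ($s\ge2$) and the quadratic distortion ($s>0$). The quantity $\delta_{01}(1/T)$ is the least regret of an allocation of $T$ pulls. Theorems 2 and 4 therefore also give the last two rows of Table 1.

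## 5 Application to Unknown Distributions

CIRT tracks a rational target with positive coordinates and does not know the CDFs. For such targets, the order $\sqrt{\log K}$ is still attainable.

**Theorem 5 (Tracking from Rewards).** *Let $\alpha$ be a target such that every $T_0\alpha(i)$ is an integer and is at least $K^2$. There is a policy, given only $\alpha$ and $T_0$, such that on every 1-sub-Gaussian instance*

$$\mathbb E\|D_T\|_\omega^2\le C\log K\qquad\text{for every }T\ge T_0 .$$

*Proof.* See Appendix G.3.

For the uniform target one can take $T_0=K^3$. Together with Lemma 1, this shows that using the rewards during tracking improves the dependence on $K$ from polynomial to $\sqrt{\log K}$.

## 6 Concluding Remarks

In the worst case, realizing a mixture by whole pulls costs $\Theta(\sqrt\Lambda/T)$ in Wasserstein distance, and an unknown horizon changes only the constant. These results concern the rounding terms in the regret. The cost of learning $\alpha^\star$ is separate and is typically larger.

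We leave three questions open. First, our upper bounds hold in expectation at every horizon, whereas the tracking term in (1) is bounded pathwise. We do not know whether one deterministic sequence attains our order at all horizons. Second, Theorem 4(1) is shown to be optimal only for $q=1$, using a non-concave distortion. Third, we have not optimized the constants, which are large.

## Organization of the Appendix

Appendices A and B prove the lower bounds. Appendices C–F prove Lemmas 2–5, and Appendix G derives Theorems 3–5 from them.

## A Proofs of Lemma 1 and Theorem 1

**Lemma 6.** *Let $\sigma_1,\dots,\sigma_d$ be independent uniform signs. Let $a_l$ be a function of $\sigma_1,\dots,\sigma_{l-1}$ with $|a_l|\ge\frac12$. Then $\mathbb E|\sum_la_l\sigma_l|\ge\frac12\sqrt{d/3}$.*

*Proof.* For convex $\phi$, the quantity $\mathbb E\phi(y+a\sigma)$ is nondecreasing in $|a|$. We may therefore replace $a_d,a_{d-1},\dots,a_1$ by $\frac12$, in this order, without increasing the expectation. The sum $X=\sum_l\sigma_l$ has $\mathbb EX^2=d$ and $\mathbb EX^4\le3d^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt{d/3}$. ∎

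Write $c_i=\tau_T(i)-T\alpha(i)$, so that $\sum_ic_i=0$.

**Proof of Lemma 1.** Here $|c_i|\ge\frac12$ for all $i$. Let arm $i$ be the point mass at $b_i\in\{0,1\}$. Then

$$\|D_T\|_1=\Big|\sum_ic_ib_i\Big|=\tfrac12\Big|\sum_ic_i(2b_i-1)\Big|.$$

The law of $(c_i)$ does not depend on $b$. Averaging over uniform $b$ and applying Lemma 6 gives $\sqrt{K/48}$. For a deterministic rule, the choice $b_i=\mathbf 1\{c_i>0\}$ gives $\frac12\sum_i|c_i|\ge K/4$. ∎

**The Haar Instance.** Let $d\ge1$ with $2^d\le\min\{K,T\}$. Let $\mathcal I$ be the set of the $2^d-1$ dyadic subintervals $I=[l_I,r_I)$ of $[0,1)$ with length at least $2^{1-d}$. Denote the midpoint of $I$ by $m_I$. Define CDFs on $[0,2]$ as follows.

- $G_I$ has mass $\frac14$ at $l_I$, mass $\frac14$ at $r_I$, and mass $\frac12$ at $1+m_I$.
- $G_0$ has mass $\frac12$ at $0$ and mass $\frac12$ at $1$.

Any remaining arms are copies of arm $0$ and are counted with it. Set

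$$\alpha(I)=\frac{\lfloor T2^{-d-1}\rfloor+\frac12}{T},\qquad\alpha(0)=1-\sum_{I\in\mathcal I}\alpha(I).$$

Since $T\ge2^d$, we have $2^{-d-2}\le\alpha(I)\le2^{-d}$ and $\alpha(0)\ge2^{-d}$. Every allocation satisfies $|c_I|\ge\frac12$ for all $I$. If $T$ is an odd multiple of $2^d$, then $\alpha(I)=2^{-d-1}$, so all such horizons share one instance.

**Proof of Theorem 1.** Let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. For $x\in[0,1)$,

$$G_I(x)-G_I(1+x)+\tfrac12=\tfrac14\big(\mathbf 1\{l_I\le x\}-2\cdot\mathbf 1\{m_I\le x\}+\mathbf 1\{r_I\le x\}\big)=\tfrac14\chi_I(x).$$

The same expression vanishes for $G_0$. Since $\sum_ic_i=0$, the function $D=\sum_ic_iG_i$ satisfies $D(x)-D(1+x)=\frac14\sum_Ic_I\chi_I(x)$.

For uniform $x$, the sum $\sum_Ic_I\chi_I(x)$ has the form required by Lemma 6, with signs given by the binary digits of $x$. Hence

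$$\int_0^2|D|\ge\frac18\sqrt{\frac d3},\qquad\int_0^2D^2\ge\frac12\Big(\int_0^2|D|\Big)^2\ge\frac d{384}. \tag{4}$$

Take $d=\lfloor\log_2\min\{K,T\}\rfloor$ and divide the rewards by $2$. ∎

## B Proof of Theorem 2

**Part 1.** We modify the Haar instance so that its target becomes optimal. Choose $u_0$ and $\gamma,\mu>0$ such that $h'(u_0)\ne0$ and $h''\le-\mu$ on $[u_0-2\gamma,u_0+\gamma]\subset(0,1)$. Let $h_1$ be the maximum of $|h'|$ on this interval, and put $M=2h_1/|h'(u_0)|$. Define nonnegative arms by the survival functions

$$S_i(x)=\begin{cases}u_0+\beta_i,&0\le x<M,\\ u_0-\gamma-\gamma G_i(x-M),&M\le x<M+2,\\ 0,&x\ge M+2.\end{cases}$$

The numbers $g_i=\int_M^{M+2}h'(S_\alpha)S_i$ do not depend on $\beta$. Their average $\bar g=\sum_i\alpha(i)g_i$ satisfies $|g_i-\bar g|\le2\gamma h_1$. Set

$$\beta_i=\frac{\bar g-g_i}{Mh'(u_0)} .$$

Then $|\beta_i|\le\gamma$, so each $S_i$ is a survival function. Also $\sum_i\alpha(i)\beta_i=0$, so $S_\alpha=u_0$ on $[0,M)$. It follows that

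$$\int_0^{M+2}h'(S_\alpha)S_i=Mh'(u_0)u_0+\bar g\qquad\text{for every }i.$$

The first-order term in Taylor's formula therefore vanishes, and every mixture $a$ satisfies

$$V(\alpha)-V(a)\ge\frac\mu2\int(S_a-S_\alpha)^2. \tag{5}$$

In particular, $\alpha$ is optimal. For $a=\tau_T/T$ and $y\in[0,2)$, we have $(S_a-S_\alpha)(M+y)=-\gamma D(y)/T$. By (4), the regret is at least $\mu\gamma^2d/(768T^2)$. Take $d=\lfloor\log_2\min\{K,T\}\rfloor$ and divide the rewards by $M+2$, which divides $V$ by the same factor.

**Part 2.** Let $d=\min\{\lfloor\log_2K\rfloor,\,1+\lfloor\frac14\log_2T\rfloor\}$. Then $d\ge c\Lambda$, $T\ge2^d$ and $T\ge2^{4d-4}$. Apply the construction of Part 1 to $h_0(u)=(3u-u^2)/2$, with $u_0=\frac34$, $\gamma=\frac18$ and $\mu=1$. This gives $M=\frac83$.

Let $\mathcal P$ consist of $0$, $1$ and the values of $S_\alpha$. Every atom of $G_\alpha$ has mass at least $2^{-d-4}$, so distinct points of $\mathcal P$ are at least $2^{-d-7}$ apart. Define

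$$h(u)=h_0(u)-\tfrac14\,\mathrm{dist}(u,\mathcal P).$$

Then $h(0)=0$, $h(1)=1$, and the slopes of $h$ lie in $[\frac14,\frac74]$. Applying (5) to $h_0$, the value under $h$ satisfies

$$V(\alpha)-V(a)\ge\frac12\int(S_a-S_\alpha)^2+\frac14\int\mathrm{dist}(S_a,\mathcal P).$$

Let $a=\tau_T/T$. There are two cases.

- Suppose that $|S_a-S_\alpha|\le2^{-d-8}$ throughout $[M,M+2)$. There, $\mathrm{dist}(S_a,\mathcal P)=|S_a-S_\alpha|$. By (4), the second term is at least $\sqrt{d/3}/(256T)$.
- Otherwise, $|S_a-S_\alpha|>2^{-d-8}$ on an interval of length $2^{-d}$, because all atoms of the $G_i$ lie in $2^{-d}\mathbb Z$. The first term is then at least $2^{-3d-17}\ge2^{d-21}/T\ge2^{-21}\sqrt d/T$.

Dividing the rewards by $M+2$ completes the proof. ∎

## C Proof of Lemma 2

Let $g_F(x)=(1+x^2)\big(F(x)-\mathbf 1\{x\ge0\}\big)$. Regard it as a function of $y\in(0,1)$ through $x=\tan(\pi y-\pi/2)$. Since $dx=\pi(1+x^2)\,dy$, the condition $\sum_ic_i=0$ gives

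$$\Big\|\sum_ic_iF_i\Big\|_\omega^2=\pi\int_0^1\Big(\sum_ic_ig_{F_i}\Big)^2dy .$$

Let $v_F$ list the coefficients of $g_F/10$ in the orthonormal Haar basis. The constant function goes in level $0$. Intervals of length $2^{1-l}$ go in level $l$, padded with zeros. Parseval's identity gives the norm identity.

On $(0,\infty)$, the variation of $g_F$ is at most

$$\mathbb E\big[(1+X^2)\mathbf 1\{X>0\}\big]+\int_0^\infty2x\,\mathbb P(X>x)\,dx=\mathbb E\big[(1+2X^2)\mathbf 1\{X>0\}\big].$$

The negative half-line is symmetric, and the jump at $0$ is at most $1$. If $\mathbb EX^2\le4$, the total variation is thus at most $10$. Since $g_F$ vanishes at $\pm\infty$, we get $|v_F^{[0]}|\le1$.

A Haar coefficient on $I$ is at most $\frac12|I|^{1/2}$ times the variation inside $I$. Summing over level $l$ gives $\|v_F^{[l]}\|_1\le2^{-l/2}$. ∎

## D Proof of Lemma 3

Write $w_e=\langle w,v_e\rangle$ and $p_e=\mathbb E\iota_e$. Since $Z$ is compact and convex,

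$$\mathrm{dist}^2(y,Z)=\sup_w\Big[2\langle w,y\rangle-\|w\|^2-2r\sum_e\iota_e|w_e|\Big].$$

For $y=R+\sum_e\xi_ev_e$, the bracket equals $\Phi(w)-r\sum_ep_e|w_e|+\sum_e\phi_e(w_e)$, where

$$\Phi(w)=2\langle w,R\rangle-\|w\|^2-r\sum_ep_e|w_e|,\qquad\phi_e(t)=2\xi_et-2r(\iota_e-p_e)|t|.$$

The random functions $\phi_e$ are independent and 3-Lipschitz, and they have mean zero at every $t$. Let $w^0$ maximize the deterministic function $\Phi$. Strong concavity gives

$$\Phi(w)\le\Phi(w^0)-\|w-w^0\|^2\le\|R\|^2-r\sum_ep_e|w^0_e|-\|w-w^0\|^2 .$$

Put $u=w-w^0$ and $\psi_e(t)=\phi_e(w_e^0+t)-\phi_e(w_e^0)$. We have $|w_e|+|w_e^0|\ge|u_e|$, $rp_e\ge\frac1{400}$ and $\mathbb E\phi_e(w_e^0)=0$. Therefore

$$\mathbb E\,\mathrm{dist}^2(y,Z)\le\|R\|^2+\mathbb E\sup_u\Big[\sum_e\psi_e(u_e)-Q(u)\Big],\qquad Q(u)=\tfrac1{400}\Big(\sum_e|u_e|+\|u\|^2\Big).$$

Let $\psi_e'$ be independent copies of the $\psi_e$. By Jensen's inequality and symmetry, replacing $\psi_e$ by $\sigma_e(\psi_e-\psi_e')$ does not decrease the expectation.

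Condition on the 6-Lipschitz functions $f_e=\psi_e-\psi_e'$ and apply the usual contraction argument. For any function $G$,

$$\begin{aligned}\mathbb E_{\sigma_e}\sup_u\big[G(u)+\sigma_ef_e(u_e)\big]&\le\tfrac12\sup_{u,u'}\big[G(u)+G(u')+6|u_e-u'_e|\big]\\&=\mathbb E_{\sigma_e}\sup_u\big[G(u)+6\sigma_eu_e\big].\end{aligned}$$

Using this for each $e$ in turn gives the bound $\mathbb E\sup_u[6\sum_e\sigma_eu_e-Q(u)]=6\kappa(B)$. ∎

## E Proof of Lemma 4

### E.1 A Multiscale Code

Put $\lambda_j=12\cdot2^{-j}$ for $j\in\mathbb Z$.

**Lemma 7.** *For each $j\in\mathbb Z$, there is a countable set $\mathcal C_j$ of codewords $\zeta$, with lengths $\ell(\zeta)\ge0$ and decoded vectors $y(\zeta)\in\mathbb R^K$, such that $\sum_{\zeta\in\mathcal C_j}e^{-\ell(\zeta)}\le1$. There are also encoders $\zeta_j:H\to\mathcal C_j$ such that, for every $w\in H$,*

$$\max_i\big|y_i(\zeta_j(w))-\langle w,v_i\rangle\big|\le\lambda_j,\qquad\sum_{j\in\mathbb Z}2^{-j}\ell(\zeta_j(w))\le C\big(\|w\|^2+\log K\big).$$

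*Proof.* Let $j_0=\lceil\log_2K\rceil$.

*Scales $j\le j_0$.* For a coordinate $x$ in level $l$, put $s=l-j$ and $\delta=2^{-j+l/2-|s|/4}$. Let $k_x$ be $w_x/\delta$ rounded toward zero. The codeword is the integer vector $k$, which has finite support because $\delta\to\infty$ as $l\to\infty$. Decode it by $\hat w_x=\delta k_x$ and $y_i=\langle\hat w,v_i\rangle$. By admissibility, the error is at most $2^{-j}\sum_{s\in\mathbb Z}2^{-|s|/4}\le\lambda_j$.

Let $\beta_s=2^{s-3|s|/4}$ and $N_s=\sum_{t\in\mathbb Z}e^{-\beta_st^2}$. Define

$$\ell(k)=\sum_{l\ge0}\Big(\beta_{l-j}\|k^{[l]}\|_2^2+2^l\log N_{l-j}\Big).$$

Summing $e^{-\ell(k)}$ coordinate by coordinate gives at most $1$. The choices of $\delta$ and $\beta_s$ give

$$2^{-j}\ell(\zeta_j(w))\le\sum_{l\ge0}2^{-|l-j|/4}\|w^{[l]}\|_2^2+\sum_{s\ge-j}2^s\log N_s .$$

Summed over $j\le j_0$, the first term is at most $12\|w\|^2$. The second is at most $\sum_{s\in\mathbb Z}(j_0+1+|s|)2^s\log N_s$.

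Now $N_s\le1+2/(e^{\beta_s}-1)$. Hence $\log N_s=O(|s|)$ as $s\to-\infty$, and $\log N_s=O(\exp(-2^{s/4}))$ as $s\to\infty$. The second sum is therefore $O(\log K)$.

*Scales $j>j_0$.* Append $K$ signs to the codeword of scale $j-1$. They move each decoded coordinate by $\lambda_j$ toward $\langle w,v_i\rangle$, which reduces the error bound from $2\lambda_j$ to $\lambda_j$. Add $K\log2$ to the length. These scales contribute $2^{-j_0}\big(\ell(\zeta_{j_0}(w))+2K\log2\big)$ in total, which is within the required bound. ∎

### E.2 A Sequential Offset Inequality

**Lemma 8.** *Let $1,\dots,n$ be tokens with independent uniform signs $\sigma_1,\dots,\sigma_n$. Let $w\in H$ be any function of the signs, and let $b_e\in\mathbb R$ be a function of $\sigma_1,\dots,\sigma_{e-1}$. Put $u_e=\langle w,v_e\rangle-b_e$. For every $\eta>0$,*

$$\mathbb E\sum_e\big(\sigma_eu_e-\eta|u_e|\big)\le\eta\,\mathbb E\|w\|^2+C\eta^{-3}\log K .$$

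*Proof.* For $\zeta\in\mathcal C_j$, let $y_e(\zeta)$ be the decoded coordinate for the arm of $e$. Define

$$u_e(\zeta)=\big(y_e(\zeta)-b_e\big)\,\mathbf 1\{|y_e(\zeta)-b_e|>2\lambda_j\}.$$

The value $u_e^j=u_e(\zeta_j(w))$ is within $3\lambda_j$ of $u_e$, and it vanishes when $|u_e|\le\lambda_j$. So the increment $d_e^j=u_e^j-u_e^{j-1}$ satisfies $|d_e^j|\le9\lambda_j$ and vanishes when $|u_e|\le\lambda_j$. It follows that $\sum_jd_e^j=u_e$ and $\sum_j|d_e^j|\le18|u_e|$. Thus

$$\sum_e\big(\sigma_eu_e-\eta|u_e|\big)\le\sum_jX_j,\qquad X_j=\sum_e\Big(\sigma_ed_e^j-\frac\eta{18}|d_e^j|\Big).$$

Fix $j$ and a pair $(\zeta,\zeta')\in\mathcal C_j\times\mathcal C_{j-1}$. Let $d_e$ be $u_e(\zeta)-u_e(\zeta')$ clipped to $[-9\lambda_j,9\lambda_j]$. Let $X(\zeta,\zeta')$ be the sum defining $X_j$, with $d_e$ in place of $d_e^j$. Each $d_e$ depends only on earlier signs. With $t_j=\eta/(81\lambda_j)$,

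$$\mathbb E\big[e^{t_j\sigma_ed_e}\,\big|\,\sigma_1,\dots,\sigma_{e-1}\big]\le e^{t_j^2d_e^2/2}\le e^{t_j\eta|d_e|/18}.$$

Hence $\mathbb Ee^{t_jX(\zeta,\zeta')}\le1$. Multiply by $e^{-\ell(\zeta)-\ell(\zeta')}$ and sum over all pairs. Keep only the pair that encodes $w$, for which clipping has no effect. Jensen's inequality then gives

$$t_j\,\mathbb EX_j\le\mathbb E\big[\ell(\zeta_j(w))+\ell(\zeta_{j-1}(w))\big].$$

The probability space is finite, so we may sum over $j$. By Lemma 7, for an absolute constant $C_0$,

$$\mathbb E\sum_e\big(\sigma_eu_e-\eta|u_e|\big)\le\frac{C_0}\eta\big(\mathbb E\|w\|^2+\log K\big).$$

The left side is positively homogeneous in $(w,b)$. Apply the inequality to $(tw,tb)$ with $t=\eta^2/C_0$, and divide by $t$. ∎

### E.3 The Potential

Fix $\eta=1/4800$. For $N\subseteq B$, define

$$\kappa(N\mid B)=\mathbb E\sup_w\Big[\sum_{e\in N}\sigma_e\langle w,v_e\rangle-\eta\sum_{e\in B}|\langle w,v_e\rangle|-\eta\|w\|^2\Big].$$

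This quantity is nonnegative, and it is nondecreasing in $N$ by Jensen's inequality. Let

$$\Psi(B)=\max\sum_{i=1}^p\kappa(B_i\setminus B_{i-1}\mid B_i),$$

where the maximum is over all chains $\emptyset=B_0\subseteq B_1\subseteq\dots\subseteq B_p=B$. Appending $B$ to an optimal chain for $B'\subseteq B$ shows that

$$\Psi(B)-\Psi(B')\ge\kappa(B\setminus B'\mid B)\ge0. \tag{6}$$

Let $B',B''\subseteq B$ be disjoint. Split the supremum defining $\kappa(B)$ into two, each with half of the penalty. Since $B'\subseteq B\setminus B''$,

$$\kappa(B)\le\kappa(B\setminus B'\mid B)+\kappa(B'\mid B)\le\kappa(B\setminus B'\mid B)+\kappa(B\setminus B''\mid B).$$

Together with (6), this is the inequality in Lemma 4.

It remains to bound $\Psi$. Fix a chain, put $N_i=B_i\setminus B_{i-1}$, and let $w_i$ be the unique maximizer in $\kappa(N_i\mid B_i)$. Each $w_i$ is an odd function of the signs in $N_i$. The $w_i$ are therefore independent and centered, and $w=\sum_iw_i$ satisfies $\mathbb E\|w\|^2=\sum_i\mathbb E\|w_i\|^2$.

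List the tokens in the order $N_1,N_2,\dots$. For $e\in N_i$, set $b_e=\sum_{i'<i}\langle w_{i'},v_e\rangle$, which depends only on earlier signs. Then $u_e=\sum_{i'\ge i}\langle w_{i'},v_e\rangle$, and so

$$\mathbb E\,\sigma_eu_e=\mathbb E\,\sigma_e\langle w_i,v_e\rangle,\qquad\sum_e|u_e|\le\sum_i\sum_{e\in B_i}|\langle w_i,v_e\rangle| .$$

Lemma 8 now gives

$$\sum_i\kappa(N_i\mid B_i)\le\mathbb E\sum_e\big(\sigma_eu_e-\eta|u_e|\big)-\eta\,\mathbb E\|w\|^2\le C\log K .\qquad∎$$

## F Proof of Lemma 5

Assume first that $5^m\alpha\in\mathbb Z^K$, and run ORT. Define $R^\pm_{m,k}$ by (2) as well.

**Step 1: $Y_s$ is the tracking error.** We claim that

$$Y_s(k)-Y_s(k-1)=\sum_{e\in B_{s,k}}v_e-5^{m-s}\bar v . \tag{7}$$

This holds for $s=0$. Substituting (2) into (3) gives

$$Y_{s+1}(5k+j)=(1-\theta_j)Y_s(k-1)+\theta_jY_s(k)+\sum_{e\in B_{s,k}}\big(\mathbf 1\{J_e\le j\}-\theta_j\big)v_e .$$

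For $1\le j\le4$, the increment of $Y_{s+1}$ at $5k+j$ is therefore

$$\tfrac15\big(Y_s(k)-Y_s(k-1)\big)+\sum_{e\in B_{s,k}}\big(\mathbf 1\{J_e=j\}-\tfrac15\big)v_e .$$

The increment at $5k$ is

$$\tfrac1{10}\big(Y_s(k)-Y_s(k-2)\big)+\sum_{e\in B_{s,k}}\big(\mathbf 1\{J_e=0\}-\tfrac1{10}\big)v_e+\sum_{e\in B_{s,k-1}}\big(\mathbf 1\{J_e=5\}-\tfrac1{10}\big)v_e .$$

In both cases, (7) at stage $s$ yields (7) at stage $s+1$.

**Step 2: growth of the residuals.** Condition on stage $s$ and fix $j\in\{0,\dots,4\}$. Cell $B_{s+1,5k+j}$ contains the tokens of $B_{s,k}$ with $J_e=j$. Cell $B_{s+1,5k+j+1}$ contains those with $J_e=j+1$.

Apply Lemma 3 to (3), once with $\iota_e=\mathbf 1\{J_e=j\}$ and once with $\iota_e=\mathbf 1\{J_e=j+1\}$. By convexity of the squared norm, each of $\|R^+_{s+1,5k+j}\|^2$ and $\|R^-_{s+1,5k+j+1}\|^2$ has conditional mean at most

$$(1-\theta_j)\|R^-_{s,k}\|^2+\theta_j\|R^+_{s,k}\|^2+6\kappa(B_{s,k}). \tag{8}$$

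**Step 3: the costs telescope.** Let $P_{s,k}=B_{s,k}\cup B_{s,k+1}$. For $j=1,\dots,5$, we have $P_{s+1,5k+j}\subseteq P_{s,k}$. Moreover, $P_{s+1,5k+1}$ and $P_{s+1,5k+3}$ are disjoint subsets of $B_{s,k}$. Lemma 4 and the monotonicity of $\Psi$ give

$$\kappa(B_{s,k})\le\sum_{j=1}^5\big[\Psi(P_{s,k})-\Psi(P_{s+1,5k+j})\big]. \tag{9}$$

The law of stage $s$ is invariant under the shift $k\mapsto k+5^s$. Let $\rho_s$ be the average over one period of $\mathbb E[\|R^-_{s,k}\|^2+\|R^+_{s,k}\|^2]$, and let $\psi_s$ be the corresponding average of $\mathbb E\Psi(P_{s,k})$. The $\theta_j$ average to $\frac12$, so (8) and (9) imply

$$\rho_{s+1}\le\rho_s+60(\psi_s-\psi_{s+1}).$$

Since $\rho_0=0$, we obtain $\rho_m\le60\psi_0\le C\log K$, uniformly in $m$.

**Step 4: one pull per round.** The level-0 coordinate of (7) at $s=m$, together with (2), gives

$$|B_{m,k}|-1\le\|R^-_{m,k}\|+\|R^+_{m,k}\|+\tfrac1{10}|B_{m,k}| .$$

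Also $\|Y_m(k)\|\le\|R^+_{m,k}\|+\sqrt2\,r|B_{m,k}|$. Hence the average of $\mathbb E\|Y_m(k)\|^2$ over one period is at most $C\log K$. Since $k_0$ is uniform over a period, the vector $Y=Y_m(k_0+t_0)-Y_m(k_0)$ satisfies $\mathbb E\|Y\|^2\le C\log K$.

Let $N$ be the number of tokens in cells $k_0+1,\dots,k_0+t_0$. By (7), $Y=\sum_{t\le N}v_{A_t}-t_0\bar v$. Its level-0 coordinate shows that $|N-t_0|\le\|Y\|$. Therefore

$$\Big\|\sum_{t\le t_0}(v_{A_t}-\bar v)\Big\|\le\|Y\|+\sqrt2\,|N-t_0|\le(1+\sqrt2)\|Y\| .$$

**Step 5: general targets.** Approximate $\alpha$ by targets with the same support whose denominators are powers of $5$. The resulting laws on the compact space $(\operatorname{supp}\alpha)^{\mathbb N}$ have a weakly convergent subsequence. For each $t_0$, the squared error depends on finitely many pulls and is continuous in the target. The bound therefore passes to the limit for every $t_0$. ∎

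## G Proofs of Theorems 3–5

### G.1 Proof of Theorem 3

By Lemma 2, it suffices to track $v_i=v_{F_i}$. Let $n_b=2^{2^b}$ for $b\ge0$, and let $b^\star$ be the first index with $n_b\ge K$. We concatenate blocks $0,\dots,b^\star$.

For $b<b^\star$, draw $n_b^2$ independent arms from $\alpha$, and let $\hat\alpha$ be their empirical law. Play the sequence of Lemma 5 for $\hat\alpha$ for $n_b$ rounds. The target $\hat\alpha$ uses at most $n_b^2$ arms, and

$$\mathbb E\Big\|\sum_i\hat\alpha(i)v_i-\bar v\Big\|^2\le2/n_b^2 .$$

So any initial segment of the block has root-mean-square error at most $C\sqrt{\log n_b}+\sqrt2\le C2^{b/2}$ relative to $\alpha$.

Block $b^\star$ is the infinite sequence of Lemma 5 for $\alpha$. It obeys the same bound because $K\le n_{b^\star}$.

If round $T$ lies in block $b$, the triangle inequality bounds the total root-mean-square error by $C2^{b/2}$. For $b\ge1$ we have $n_{b-1}<\min\{K,T\}$. Thus $2^b\le C\Lambda$ in all cases. ∎

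### G.2 Proof of Theorem 4

For part 1, $\mathfrak R(T)\le\mathcal L\,\mathbb E(\|D_T\|_1/T)^q$. The claim follows from Jensen's inequality and Theorem 3.

For part 2, Taylor's formula gives, for every mixture $a$,

$$\Big|V(a)-V(\alpha^\star)-\int h'(S_{\alpha^\star})(S_a-S_{\alpha^\star})\Big|\le\frac{M_h}2\|F_a-F_{\alpha^\star}\|_2^2 .$$

Let $a=\tau_T/T$. Its support lies in that of $\alpha^\star$, so $\alpha^\star+t(a-\alpha^\star)$ is a mixture for all small $t$ of either sign. The optimality of $\alpha^\star$ then forces the integral to vanish. Hence $\mathfrak R(T)\le M_h\,\mathbb E\|D_T\|_2^2/(2T^2)$, and Theorem 3 applies. ∎

### G.3 Proof of Theorem 5

First pull each arm $i$ exactly $T_0\alpha(i)$ times, so that $D_{T_0}=0$. Let $\hat F_i$ be its empirical CDF, and put $v_i=v_{F_i}$. By Lemma 2 and the sub-Gaussian tails,

$$\mathbb E\|v_{\hat F_i}-v_i\|^2\le\frac1{100\pi K^2}\int F_i(1-F_i)(1+x^2)\,dx\le\frac C{K^2}.$$

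Project $v_{\hat F_i}$ onto the closed convex set of admissible vectors. This does not increase its distance to $v_i$. Choose $\hat v_i$ within $1/K$ of the projection from a fixed countable dense set of admissible vectors, so that the policy below is measurable. Then $\mathbb E\|\hat v_i-v_i\|^2\le C/K^2$.

Form $\tilde v_i$ by moving every level of $\hat v_i$ up by one. In the unused half of level $\lceil\log_2K\rceil+1$, place $K^{-1/2}$ times the $i$-th unit vector of $\mathbb R^K$. The vectors $\tilde v_i/4$ are admissible. From round $T_0+1$ on, play the sequence of Lemma 5 for these vectors and the target $\alpha$.

Let $c_i=\tau_T(i)-T\alpha(i)$. Conditionally on the first $T_0$ rewards,

$$\mathbb E\Big[\Big\|\sum_ic_i\hat v_i\Big\|^2+\frac1K\sum_ic_i^2\Big]\le C\log K .$$

By Cauchy–Schwarz,

$$\Big\|\sum_ic_i(v_i-\hat v_i)\Big\|^2\le\sum_ic_i^2\cdot\sum_i\|v_i-\hat v_i\|^2 .$$

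Conditioning first on those rewards, the right side has mean at most $CK\log K\cdot C/K$. Therefore $\mathbb E\|\sum_ic_iv_i\|^2\le C\log K$, and Lemma 2 completes the proof. ∎
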